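# Constructing Big Trees from Few Quartets, Until the Sequences Are Too Long

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quartet methods build an evolutionary tree from trees on four leaves. If the quartets are listed in advance and their topologies are reported correctly, Ω(n³) of them are needed to recover a tree with n leaves. We show that estimated topologies can be far more informative than correct ones. Suppose they are computed by the four-point method from k Cavender-Farris sites, with saturated distances taken to be infinite. Consider a uniformly random binary tree T with a fixed mutation probability p on every edge. Then n·polylog(n) quartets listed in advance suffice for every k from polylog(n) up to $(1-2p)^{-2(1-\epsilon)\rho(T)}$, where ρ(T) is an explicit parameter between half the diameter and the diameter. The upper end of this range is sharp: once $k\ge n^{C}(1-2p)^{-2\rho(T)}$, every method that sees only the listed topologies needs Ω(n²/log³ n) of them.

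## 1 Introduction

Many methods for reconstructing an evolutionary tree first estimate the topologies of quartets of species and then combine them. Estimates for widely separated species are usually wrong. Erdős, Steel, Székely and Warnow [8] responded with the Short Quartet Method, which discards them. Its sequence length requirement is governed by the depth of the tree rather than by its diameter. They also observed that n·polylog(n) short quartets are enough for a uniformly random tree. Finding these quartets, however, uses the similarities of all pairs of sequences.

We ask how far this economy can be pushed. Can the quartets be listed before any data are seen, and the tree recovered from their topologies alone?

Earlier work suggests not. Adaptively chosen, O(n log n) quartets suffice even with independent errors [3]. A list fixed in advance needs Ω(n³) quartets even when there are no errors, as shown by Arvanitakis, Chatziafratis, Luo and Makarychev [1], following Emamjomeh-Zadeh and Kempe [7] for rooted triples. The same paper [1] recovers the tree from O(n) random quartets, but only approximately. These models leave out the fact that all the estimates come from the same sequences, so that closely related species suffer similar errors.

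We prove the following for almost all trees under the uniform distribution, when topologies are estimated by the four-point method of Definition 1.

- If the mutation probabilities lie in a fixed interval [f, g] ⊂ (0, 1/2), then a list of n·polylog(n) quartets, none of them short, determines the tree for every sequence length from polylog(n) to $\exp(n^{1/2-\epsilon})$.
- If they all equal p, the same method works up to length $(1-2p)^{-2(1-\epsilon)\rho(T)}$. We call ρ(T) the *split diameter*.
- If they all equal p and the length is at least $n^C(1-2p)^{-2\rho(T)}$, every fixed list needs Ω(n²/log³ n) quartets, whatever is done with their topologies.

Thus longer sequences can make the problem harder by a factor of almost n. This is a statement about topologies computed from all k sites, since someone holding the sequences could discard sites. The polylogarithmic factors are large, and we make no claim of practicality.

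The closest precedent for using correlated errors is Roch's work on the distance matrix [11]. Estimating an angle from signs of random projections is Charikar's hashing technique [5], and hashing of the sequences themselves is applied to phylogeny in [4]. The relabelling argument in Section 5 follows [1, 7]. With access to the sequences, O(log n) sites suffice when edge lengths are short and discretized [6]. Our concern is the number of topologies.

## 2 Basics

Let T be an unrooted binary tree with n labelled leaves, and let |uv| be the number of edges between vertices u and v. In the *Cavender-Farris model* a uniform sign is placed at one vertex and changes independently along each edge e with probability $p_e\in[f,g]$, where 0 < f ≤ g < 1/2 are constants. Taking k independent sites gives sequences $X_v\in\{\pm1\}^k$. Put

$$s_{uv}=\frac{\langle X_u,X_v\rangle}{k},\qquad \gamma_{uv}=\mathbb E s_{uv}=\prod_{e\in uv}(1-2p_e),\qquad Z_{uv}=\sqrt k\,(s_{uv}-\gamma_{uv}).$$

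Note that $\gamma_{xz}\ge\gamma_{xy}\gamma_{yz}$. The corrected distance is $-\frac12\ln s_{uv}$. As in [6], it is +∞ when $s_{uv}\le0$. Our proofs use this convention.

**Definition 1.** The *four-point method* selects the pairing of four leaves whose sum of corrected distances is the unique smallest. Equivalently, with $s^+=\max(s,0)$, its *answer* is xa|bc if

$$s^+_{xa}s^+_{bc}>\max(s^+_{xb}s^+_{ac},\ s^+_{xc}s^+_{ab}).$$

If no pairing wins, the answer is the star.

**Definition 2.** A *fixed-list method* chooses a list of quartets, possibly at random, independently of the tree and the sequences. It receives their answers and nothing else, and returns a tree.

**Definition 3.** Deleting an edge leaves two subtrees rooted at its ends. The *depth* of T is the largest distance from the root of such a subtree to its nearest leaf. The *branches* at a vertex v are the components of T − v. The *split diameter* is

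$$\rho(T)=\min_v\ \max\{\text{length of }P:\ P\text{ is a path not having }v\text{ as an interior vertex}\}.$$

Paths ending at v are allowed, so diam(T)/2 ≤ ρ(T) ≤ diam(T). Caterpillars are near the lower extreme and complete binary trees near the upper one.

The *representative quartet* of an internal edge consists of the nearest leaf in each of the four subtrees around it, with ties broken by label. Its leaves are at pairwise distance at most 2·depth(T) + 3.

**Theorem 4** (Erdős et al. [8, 9]). *A set of correct quartet topologies that includes all representative quartets determines T, and T can be computed from it in polynomial time.*

Throughout, λ = ln n, n is large, and rounding is suppressed. Implicit constants may depend on f and g. *Negligible* means $n^{-\omega(1)}$.

We use three standard facts. By Hoeffding's inequality, except with negligible probability,

$$|Z_{yz}|\le\lambda\quad\text{for all leaves }y,z.\tag{1}$$

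Given the sequences at all vertices other than a leaf y, its sites are independent and have variances bounded below. The Berry-Esseen theorem therefore gives, for z ≠ y and every interval I,

$$\Pr(\sqrt k\,s_{yz}\in I\mid X_v,\ v\ne y)=O(|I|+k^{-1/2}).\tag{2}$$

Finally, two jointly normal standard variables with correlation γ are both negative with probability 1/4 + arcsin(γ)/(2π). They have opposite signs with probability arccos(γ)/π.

## 3 The Long Quartet Method

### 3.1 Probes

Set

$$w=(1-2g)^{6\log_2\log_2n+3},\quad \beta=\lambda^{-140},\quad \sigma=w\beta/\lambda^2,\quad \tau=\sigma^{16},\quad L=\tau^{-3},\quad K=n^{1/10}.$$

The numbers 1/w, 1/β, 1/σ, 1/τ and L are polylogarithmic in n.

**Definition 5.** A *probe* is a triple (a, b, c) of independent uniformly random leaves, called its *landmarks*. It has *type I* if $s_{bc}>0$ and $s_{ab},s_{ac}\le0$. It has *type II* if $s_{ac},s_{bc}>0$ and $s_{ab}\le0$. The *bit* of a leaf x is 1 if the answer on {x, a, b, c} is xa|bc, and 0 otherwise. The landmarks themselves get bit 0.

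For type I, the bit of x says whether $s_{xa}>0$. When a is very far from x this is a nearly fair coin, but nearby leaves get correlated coins.

For type II, the answer xc|ab is impossible. When this is the true topology, the method must choose between two wrong answers whose true distance sums are equal. Noise breaks the tie. This lets us observe the noise at x even when every distance from x is estimated accurately.

### 3.2 The entire method

- Draw L probes. For each, list {x, a, b, c} for every other leaf x.
- Determine the types by declaring $s_{bc}>0$ exactly when some x has answer xa|bc, and likewise for the other two pairs.
- Compute the following counts, each divided by L:
  - q(x) counts type I probes in which x has bit 0;
  - q(x, z) counts type I probes in which x and z both have bit 0;
  - D(x, z) counts type II probes in which x and z have different bits.
- If $q(x)\ge\sqrt\tau$, put
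$$\hat\gamma_{xz}=\sin\Big(\pi\frac{q(x,z)}{q(x)}-\frac\pi2\Big).\tag{3}$$
- Otherwise let δ(x) be the K-th smallest of the numbers D(x, y), and let $U_x=\{y:D(x,y)\le\delta(x)+\sigma\lambda\}$. Let δ(x, z) be the K-th smallest of the numbers D(y, z), $y\in U_x$. Put
$$\hat\gamma_{xz}=\sin\Big(\frac\pi2\cdot\frac{\delta(x,z)-D(x,z)}{\delta(x)}\Big),\tag{4}$$
with the last fraction truncated to [0, 1].
- Using $\hat\gamma_{xz}$ for x < z, consider all quartets whose six estimates are at least w/2. Resolve them by Definition 1 with $\hat\gamma$ in place of s, and apply Theorem 4.

If a step is undefined, the method fails. It does not need to know k. Section 4 defines *typical* trees, a class that depends only on shape and contains almost all trees.

**Theorem 6.** *Fix f, g and 0 < ε < 1/2. There is a constant C such that the Long Quartet Method lists at most $n\log^Cn$ quartets and processes their answers in time polynomial in n. It returns each typical tree T with probability 1 − o(1), provided that $k\ge\log^Cn$ and either*

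*(a) all $p_e\in[f,g]$ and $k\le\exp(n^{1/2-\epsilon})$, or*

*(b) all $p_e$ equal one value p ∈ [f, g] and $k\le(1-2p)^{-2(1-\epsilon)\rho(T)}$.*

## 4 Depth, Diameter and Volume of Random Trees

A subtree *hangs from* a path if it is the third branch at an interior vertex of that path.

**Definition 7.** T is *typical* if the following hold.

- **(T1)** depth(T) ≤ 3 log₂log₂ n, and $\sqrt n/\ln\lambda\le\operatorname{diam}(T)\le\lambda\sqrt n$.
- **(T2)** For j ≥ 1, at most 30jλ vertices are at distance j from any given leaf.
- **(T3)** From every path with t ≥ λ³ edges hangs a subtree of height at most t with at least t²/λ⁴ leaves. From every path with 200λ edges hangs a subtree with exactly three leaves.
- **(T4)** For $u=2\lambda^{-60}$ and for $u=10K/\sqrt n$, at most a fraction $\lambda^2\sqrt u$ of the quartets have an internal path of at most $u\sqrt n$ edges.

**Theorem 8.** *A uniformly random binary tree is typical with probability 1 − o(1).*

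*Proof.* Let G be the Galton-Watson tree in which a vertex has 0 or 2 children with equal probability. It has j leaves with probability $\pi_j=(2j-3)!!/(2^jj!)=\Theta(j^{-3/2})$. Given j leaves, it has the shape of a uniform rooted leaf-labelled binary tree, and its expected height is $O(\sqrt j)$ [10]. Removing a given leaf from T yields G conditioned on n − 1 leaves. This gives the upper bound on the diameter. The rest of (T1) is Theorem 13(a) of [8].

The offspring generating function sends 1 + y to 1 + y + y²/2. Starting from y = 1/(2j), the first j iterations keep y ≤ 1/j. So the size N of generation j − 1 satisfies $\mathbb E(1+1/(2j))^N\le2$, whence $\Pr(N\ge30j\lambda)\le2n^{-10}$. Conditioning costs a factor $O(n^{3/2})$. Thus (T2) fails with probability $O(n^{-6})$.

Fix two leaves. The number of trees in which the subtrees hanging from their path have, in order, $j_1,\dots,j_l$ leaves is $(n-2)!\,2^{n-2}\prod_i\pi_{j_i}$. The term l = 1 shows that the normalizing sum of these products is $\Omega(n^{-3/2})$. For each l, therefore, probabilities are at most $O(n^{3/2})$ times those for l independent copies of G.

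Put y = t²/λ⁴. A copy of G has between y and 2y leaves and height at most t with probability $\Omega(y^{-1/2})=\Omega(\lambda^2/t)$. Hence t − 1 consecutive copies all fail with negligible probability. Similarly, 200λ − 1 copies all fail to have three leaves with probability $(15/16)^{200\lambda-1}=O(n^{-12})$. A union bound over the two leaves, l and the subpath gives (T3).

Now fix four leaves. By the same count, given the total number l of subtrees hanging from the five paths of their quartet, all ways of dividing l among those paths are equally likely. The internal path thus has at most $u\sqrt n$ edges with conditional probability at most $4u\sqrt n/(l+4)$. By (T2) and symmetry of the labels, $\Pr(l\le u^{1/3}\sqrt n)=O(\lambda u^{2/3})$. The expected fraction in (T4) is therefore $O(\lambda u^{2/3})$, and Markov's inequality finishes the proof. ∎

We record three consequences for typical trees.

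- **(V1)** At most $30\lambda^2\sqrt n$ leaves are at any one distance from a given leaf.
- **(V2)** A ball of radius t ≥ 1 about any vertex contains O(t²λ) leaves.
- **(V3)** For λ³ ≤ t ≤ diam(T)/2, a ball of radius 3t about any vertex contains at least t²/λ⁴ leaves.

For (V2), move the centre to a leaf in the ball and double the radius. For (V3), apply (T3) to a path starting at the centre.

### 4.1 Analysis of the Long Quartet Method

Fix a typical T, assume (a) or (b), and choose C so that $k\ge L^{10}$.

With probability 1 − o(1) the landmarks are distinct, and every edge of the tree they induce corresponds to a path of at least 10K edges in T. For internal edges this follows from (T4) and a union bound over quartets of landmarks. For pendant edges, (T1) and (V2) show that only $n^{0.7+o(1)}$ leaves lie within 10K of any given path.

We also use a bounded number of geometric properties of triples for each leaf x. By Hoeffding's inequality, except with negligible probability, the fraction of probes having each property is within τ of the fraction of all triples having it. Fix probes satisfying all these conditions.

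**Lemma 9.** *Let A be a set of leaves, and let a be a leaf at distance at least K from each of them. Outside a negligible event determined by the sequences $X_A$, the following holds. For any r ≤ 4 distinct leaves $u_i\in A$ and any convex set in $\mathbb R^r$, the conditional probability given $X_A$ that $(Z_{au_i})_i$ lies in the set is within τ of its probability under the centred normal law with covariance $(\gamma_{u_iu_j})$.*

*Proof.* Given $X_A$, the sites of $X_a$ are independent. Let $\mu_i$ be their means. Root T at a. The conditional mean $m_v$ of a vertex, given the observed leaves below it, satisfies

$$m_v=\tanh\sum_{v'}\operatorname{artanh}(\gamma_{vv'}m_{v'}),$$

where v′ ranges over its children. Subadditivity of tanh on [0, ∞) gives $|\mu_i|\le\sum_{u\in A}\gamma_{au}\le\eta$, where $\eta=n(1-2f)^K$ is negligible.

The conditional mean of $Z_{au}$ is $k^{-1/2}\sum_i(\mu_iX_u(i)-\gamma_{au})$. Its summands are independent, centred and bounded by 2η. So it is at most 2ηλ in absolute value, except with negligible probability. The conditional covariances are $s_{uu'}+O(\eta^2)$, and hence $\gamma_{uu'}+O(\lambda/\sqrt k+\eta^2)$ by (1) applied within A.

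The independent mutations on pendant edges show that $(\gamma_{u_iu_j})$ has least eigenvalue at least 1 − (1 − 2f)². We use the multivariate Berry-Esseen theorem [2]: in fixed dimension, a sum of independent centred vectors $\xi_i$ with total covariance Σ differs from the corresponding normal law on convex sets by $O(\sum_i\mathbb E\|\Sigma^{-1/2}\xi_i\|^3)$. Here that is $O(k^{-1/2})$. Changing the mean and covariance of such a nondegenerate normal law by h changes it by O(h) in total variation. All these errors are o(τ). ∎

We apply the lemma through the following *counting argument*. Given leaves y and z, discard the at most two probes with a landmark within K of either. Reveal $X_y$ and $X_z$, and then the remaining probes in turn, one landmark at a time. Lemma 9 applies to each landmark.

Each product in Definition 1 contains exactly one factor involving the last landmark of the probe. Given the earlier sequences, types and bits are therefore determined by boundedly many linear inequalities in at most four variables Z. Their conditional probabilities equal the normal ones up to O(τ).

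By Azuma's inequality, the number of probes in which such an event occurs is within τL of the sum of these conditional probabilities, except with negligible probability. This holds simultaneously for the polynomially many counts below. The counting is done without conditioning on (1) or on (5) below; we intersect with those events afterwards.

**Lemma 10.** *With probability 1 − o(1), all types are determined correctly.*

*Proof.* By (2), with probability 1 − o(1) any two landmarks b, c of the same probe satisfy

$$|Z_{bc}|\ge L^{-2}\quad\text{and}\quad\sqrt k\,|s_{bc}|\ge L^{-2}.\tag{5}$$

Put $\bar\gamma=\max(\gamma,k^{-1/2})$. From (1) and (5),

$$|s_{yz}|\le2\lambda\bar\gamma_{yz}\ \text{ for all leaves},\qquad s_{bc}\ge L^{-3}\bar\gamma_{bc}\ \text{ for such landmarks with }s_{bc}>0.\tag{6}$$

If $s_{bc}\le0$, the answer xa|bc never occurs. Otherwise let x be the leaf nearest to a, so that $\gamma_{xa}\ge w$. Then $s_{xa}s_{bc}\ge wL^{-3}\bar\gamma_{bc}/2$.

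Each competing product is at most $4\lambda^2w^{-1}\bar\gamma_{ab}\bar\gamma_{ac}$. Since a is at least 10K edges from the path bc,

$$\bar\gamma_{ab}\bar\gamma_{ac}\le\bar\gamma_{bc}\max\big((1-2f)^{10K},k^{-1/2}\big).$$

As $k\ge L^{10}$, the answer is xa|bc. ∎

Call the estimates *accurate at x* if, uniformly in z ≠ x, we have $\hat\gamma_{xz}\le\gamma_{xz}+o(w)$, and also $\hat\gamma_{xz}\ge\gamma_{xz}-o(w)$ whenever $\gamma_{xz}\ge w/4$. Call a leaf a *dark for x* if $\sqrt k\,\gamma_{xa}\le1/n$.

**Lemma 11.** *If $q(x)\ge\sqrt\tau$, then (3) is accurate at x. This condition holds whenever at least a fraction σ⁷/2 of all triples (a, b, c) have a dark for each of x, b and c.*

*Proof.* If $\sqrt k\,\gamma_{xa}\ge n$, then $s_{xa}>0$ by (1). Only a fraction o(τ) of the leaves a have $1/n<\sqrt k\,\gamma_{xa}<n$. In case (a) this follows from (V2), since they lie within $O(n^{1/2-\epsilon})$ of x. In case (b) it follows from (V1), since they occur at O(λ) distances from x.

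Let $B_x$ be the set of type I probes with a dark for x. Reveal a last. In the normal approximation, $(Z_{ax},Z_{az})$ is independent of $(Z_{ab},Z_{ac})$ up to negligible error. The counting argument gives

$$q(x)=\frac{|B_x|}{2L}+O(\tau),\qquad q(x,z)=\frac{|B_x\cap B_z|}{L}\Big(\frac14+\frac{\arcsin\gamma_{xz}}{2\pi}\Big)+O(\tau).$$

If $\gamma_{xz}\ge w/4$, a leaf dark for x has $\sqrt k\,\gamma_{za}\le4/(wn)<n$. Hence $|B_x\setminus B_z|=O(\tau L)$. Dividing the two formulas proves both accuracy inequalities, with error $O(\sqrt\tau)=o(w)$.

For the second claim, reveal b, c, a in that order. In each probe of the stated kind, $s_{bc}>0$ has conditional probability at least 1/2 − τ. Then $s_{ab},s_{ac}\le0$ has conditional probability 1/4 + O(τ). Counting twice gives $q(x)\ge\sigma^7/32-O(\tau)>\sigma^8=\sqrt\tau$. ∎

In case (a), each leaf has all but o(n) leaves dark for it, so Lemma 11 applies to every x.

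Assume (b) for the next three lemmas. Put θ = 1 − 2p and define R by

$$\theta^R=k^{-1/2}.$$

Thus R is the distance at which the signal falls to the level of the noise, and R ≤ (1 − ε)ρ(T).

Call x *central* if fewer than σn leaves are at distance more than R − 2K from it. The *median* m of a triple (a, b, c) is the vertex common to its three paths. The triple is *deep for x* if x and c lie in the same branch at m and |xm| > |cm|.

**Lemma 12.** *If x is not central, then $q(x)\ge\sqrt\tau$. If x is central, at least a fraction $\lambda^{-137}$ of all triples are deep for x and have a dark for b.*

*Proof.* Suppose x is not central, and put $t_0=\sigma\sqrt n/\lambda^3$. By (V1), at least σn/2 leaves a have $|xa|\ge R+4t_0$. By (V3), at least σ³n leaves lie within $3t_0$ of x. Choosing b and c among the latter gives the hypothesis of Lemma 11.

Now suppose x is central. Put $t=\sqrt n/\lambda$ and $t_1=\sqrt n/\lambda^{60}$. Every vertex is within R + 4t of x, since otherwise (V3) would supply n/λ⁶ > σn leaves at distance more than R.

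Root T at x, and call a path *long* if it has at least ρ(T) edges. The *top* of a path is its vertex nearest to x. Both arms of a long path, measured from its top, have length at least

$$\rho(T)-R-4t\ge10t.$$

We claim that some long path has its top more than $t_1$ from x. Suppose not. Choose a long path $P_1$ whose top v is farthest from x. By the definition of ρ(T), some long path $P_2$ does not have v as an interior vertex. Its ends are at least 10t from x, so it avoids v altogether. Its top is not below v, so it is disjoint from $P_1$.

The path joining $P_1$ to $P_2$ stays within $t_1$ of x. It therefore has at most $2t_1$ edges and is at least 9t from all four ends. Choose a leaf within 3t of each end. By (V3), this gives a fraction at least $\lambda^{-24}$ of all quartets, each with that internal path. This contradicts (T4).

So take a long path with top v and $|xv|>t_1$. Choose a and b within 3t of its two ends. Then |ab| ≥ R + t, so a is dark for b. Choose c in the subtree that (T3) provides on the first $t_1/4$ edges from v towards x. The median is v, and $|cv|\le t_1/2+1<|xv|$. These triples form a fraction at least $\lambda^{-12}\cdot\lambda^{-124}/16$. ∎

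Fix a central leaf x, and write Δ = |xa| − |xb|. Call a probe *generic* if |xa|, |xb| ≤ R − 2K and each of

$$\Delta,\quad |ac|-|xa|,\quad |ac|-R,\quad |bc|-R,\quad |ac|-R-\Delta,\quad |bc|-R+\Delta$$

has absolute value at least 5K. Failure of any of these six conditions confines one landmark, given the others, to O(K) distances from a fixed leaf. By (V1) and centrality, only O(σL) probes are not generic.

Let $A_x$ be the set of generic probes that are deep for x and have $s_{ab}\le0$. They have type II by (1), because |ac| < |xa| and |bc| < |xb|. Lemma 12 and the counting argument give

$$\beta_x:=|A_x|/L\ge\beta.$$

Let $a^*$ denote whichever of a and b is farther from x. A *clone* of x is a leaf y with |xy| ≤ K such that the path xy contains no median of a probe.

**Lemma 13.** *Let x be central.*

*(i) It has at least 2K clones.*

*(ii) In a generic type II probe outside $A_x$, every clone has the same bit as x.*

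*(iii) In a probe of $A_x$, a leaf y with |xy| ≤ K is paired with $a^*$ if $Z_{ya^*}>1/n$, and with the other member of {a, b} if $Z_{ya^*}<-1/n$.*

*Proof.* At most one median lies within K of x. If there is one, the branch at it containing x also contains a landmark at least 9K from x. Follow the path from x to that landmark for K/3 edges. If there is none, follow any path of that length.

By (T3), a subtree of height at most K/3 with at least 2K leaves hangs from this path. It contains no median, since all three branches at a median extend for at least 10K edges. Its leaves are clones, which proves (i).

Consider a generic type II probe and a leaf y within K of x. By (1), $s_{ya}$ and $s_{yb}$ have negligible relative errors. The answer for y is determined by the sign of

$$\Lambda(y)=\ln(s_{ya}/s_{yb})-\ln(s_{ac}/s_{bc}).$$

Suppose first that |ac| > R or |bc| > R. Such a probe is not in $A_x$. By (6), the second logarithm is Δ′ ln θ + O(ln L), where

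$$\Delta'=\min(|ac|,R)-\min(|bc|,R).$$

Genericity gives |Δ − Δ′| ≥ 5K, while |ya| − |yb| is within 2K of Δ. Hence Λ(y) and Λ(x) have the same sign.

Otherwise |ac|, |bc| ≤ R − 5K, and

$$\Lambda(y)=(|ya|+|bc|-|yb|-|ac|)\ln\theta+e_{ya}-e_{yb}-e_{ca}+e_{cb},$$

where each $e_{uv}=\ln(s_{uv}/\gamma_{uv})=(1+o(1))\theta^{R-|uv|}Z_{uv}$ is negligible. The expression in parentheses is at most −2, at least 2, or zero, according as y lies in the branch of a, b or c at the median m. Clones lie in the same branch as x, which settles the first two cases.

If x lies in the branch of c, genericity makes |am| and |bm| differ by at least 5K, and likewise |xm| and |cm|.

- If |cm| is the larger, then by (1) and (5) the term $e_{ca^*}$ determines the sign for every clone. This completes (ii).
- If |xm| is the larger, the probe belongs to $A_x$. Every y within K of x then lies in the branch of c, with |ym| ≥ |cm| + 4K. The term $e_{ya^*}$ determines the sign whenever $|Z_{ya^*}|>1/n$, which gives (iii). ∎

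**Lemma 14.** *If x is central, then (4) is accurate at x.*

*Proof.* Write $D=D_1+D_0$, where $D_1$ counts only the probes of $A_x$. Let |xy| ≤ K and z ≠ y. Reveal $a^*$ last. Lemma 13(iii) and the counting argument give

$$D_1(y,z)=\beta_x\arccos(\gamma_{yz})/\pi+O(\sigma)\qquad\text{if }|xz|\le K,\tag{7}$$

$$D_1(y,z)=\beta_x/2+O(\sigma)\qquad\text{if }\gamma_{yz}\le\sigma.\tag{8}$$

For (7), the pair $(Z_{a^*y},Z_{a^*z})$ is independent of $Z_{ab}$ in the normal approximation, up to negligible error. For (8), $Z_{a^*y}$ has correlation at most σ with each of the three variables that determine the type and the bit of z. It is therefore independent of them up to O(σ) in total variation. No assumption on the position of z is needed in (8).

Only polylogarithmically many leaves have correlation above σ with any given leaf. For every y with $\gamma_{xy}\le\sigma$, (8) gives

$$D(x,y)=\beta_x/2+D_0(x,y)+O(\sigma).$$

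For a clone y, Lemma 13(ii) gives $D_0(x,y)=O(\sigma)$, and (7) gives $D(x,y)\le\beta_x/2+O(\sigma)$. Three conclusions follow:

- $\delta(x)=\beta_x/2+O(\sigma)$;
- $U_x$ contains every clone;
- each $y\in U_x$ with $\gamma_{xy}\le\sigma$ has $D_0(x,y)=O(\sigma\lambda)$.

Fix z ≠ x, and call $y\in U_x$ *ordinary* if $\gamma_{xy},\gamma_{yz}\le\sigma$. Fewer than K members of $U_x$ are not ordinary, and at least K clones are ordinary. For ordinary y, the triangle inequality for $D_0$ gives

$$D(y,z)-D(x,z)=D_1(y,z)-D_1(x,z)+O(\sigma\lambda).$$

If |xz| ≤ K, apply (8) with y and z interchanged, and apply (7) to x and z. The right side is $\beta_x\arcsin(\gamma_{xz})/\pi+O(\sigma\lambda)$ for every ordinary y. The same therefore holds for δ(x, z) − D(x, z).

If |xz| > K, then (8) makes the right side O(σλ) for every ordinary clone. Hence δ(x, z) − D(x, z) ≤ O(σλ).

Dividing by δ(x) gives errors O(σλ/β) = O(w/λ), as required. ∎

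*Proof of Theorem 6.* The method lists at most nL quartets, and each step takes polynomial time. By Lemmas 10–14, with probability 1 − o(1) the estimates are accurate at every leaf.

All six correlations in a representative quartet are at least w, so these quartets are retained. Every retained quartet has all correlations at least w/4, and so they are estimated with relative error o(1). The product of correlations for a wrong pairing is at most (1 − 2f)² times that for the true pairing. Every retained quartet is therefore resolved correctly, and Theorem 4 returns T. ∎

## 5 Lower bounds

We now show that the range in Theorem 6(b) cannot be extended, even by a method with unlimited time that knows p, k and the shape of the tree.

**Theorem 15.** *Fix 0 < p < 1/2 and put θ = 1 − 2p. There is a constant C with the following property. Give a typical shape uniformly random leaf labels and mutation probability p on every edge. A fixed-list method with M quartets returns the labelled tree with probability at most*

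*(a) $1/3+o(1)+O(M\log^3n/n^2)$, if $k\ge n^C\theta^{-2\rho(T)}$;*

*(b) $1/3+o(1)+O(M/n^3)$, if $k\ge n^C\theta^{-2\operatorname{diam}(T)}$;*

*(c) $4^M2^n/n!$, for every k.*

Part (a) is the new bound. Part (b) transfers the bound of [1] to finite sequences, and part (c) is the counting argument of [8].

*Proof.* Let v attain ρ(T). Every leaf is within ρ(T) of v, and every path longer than ρ(T) passes through v. By (T3) there is a pendant subtree P with three leaves, all within h = 200λ + 3 of v. Let u be its root.

Define R by $\theta^R=k^{-1/2}$ and κ by $\theta^\kappa=n^{-10}$. For large enough C, the hypothesis of (a) gives

$$R\ge\rho(T)+h+2\kappa.$$

Let B be the set of leaves within h + κ of v. By (V2), |B| = O(λ³).

We claim that, with probability 1 − o(1), for all distinct a, b, c outside B the answer on {x, a, b, c} is the same for the three leaves x of P. That is, they all get the same partner or all get the star.

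Call a pair *clear* if its distance is at most R − κ. By (1), a clear pair has relative error at most $\lambda n^{-10}$. Every pair containing a leaf of P is clear. If ab, ac and bc are also clear, all three answers are correct and the claim holds.

Suppose that one of ab, ac, bc is not clear. Put

$$\Pi_a=\gamma_{ua}s^+_{bc},\qquad\Pi_b=\gamma_{ub}s^+_{ac},\qquad\Pi_c=\gamma_{uc}s^+_{ab}.$$

It suffices to show that each comparison between two products in Definition 1 has the same outcome for all x in P. By symmetry, consider the first two products. Let

$$H=\max_{x\in P}\max(|xa|,|xb|),\qquad\eta=\lambda\theta^{R-H}.$$

Then H ≤ ρ(T) + h. The two products equal $\gamma_{xu}\Pi_a$ and $\gamma_{xu}\Pi_b$ up to factors 1 ± η. Their comparison can depend on x only if $\Pi_a,\Pi_b>0$ and $|\Pi_a/\Pi_b-1|\le3\eta$. Call this a *near tie*.

We show that either a near tie is impossible or

$$\max(|ac|,|bc|)\ge H+\kappa.\tag{9}$$

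If ac or bc is not clear, (9) is immediate. Otherwise ab is not clear, so its path passes through v. There are two possibilities.

- P and c attach to this path at different vertices. Then $\Pi_a/\Pi_b=(1+o(1))\theta^{2j}$ for a nonzero integer j, and there is no near tie.
- They attach at the same vertex. Then for every x in P,
$$|ac|-|ax|=|bc|-|bx|=|vc|-|vx|>\kappa,$$
which gives (9).

Under (9), assume without loss of generality that |bc| ≥ H + κ. Condition on the sequences at all vertices except b. This fixes $\Pi_b$. On the event (1) we have $\sqrt k\,s_{bc}\le\theta^{|bc|-R}+\lambda$. A near tie therefore confines $\sqrt k\,s_{bc}$ to a fixed interval of length

$$O\big(\eta(\theta^{|bc|-R}+\lambda)\big)=O(\lambda^2\theta^\kappa).$$

Since $k^{-1/2}\le n^{-20}$, inequality (2) bounds the probability of this by $O(\lambda^2n^{-10})$. A union bound over triples proves the claim.

Now fix the random choices of the method. Because the labels are uniform, the probability that some listed quartet contains a leaf of P and a second leaf of B is O(M|B|/n²). If none does and the claim holds, permuting the three labels on P changes no answer. Both conditions are invariant under these permutations, which produce three different labelled trees equally often. The method returns at most one of them. This proves (a).

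In (b) all pairs are clear, so all answers are correct with probability 1 − o(1). Permuting the labels on P then affects only quartets that contain all of P. The list includes one with probability at most $4M/\binom n3$.

For (c), a binary shape has at most $2^n$ automorphisms, and so at least $n!/2^n$ distinct labellings. There are at most $4^M$ lists of answers. ∎

For typical trees with a common mutation probability, the number of quartets that must be listed to succeed with probability 1 − o(1) is as follows.

| Sequence length | Number of quartets |
|---|---|
| $\log^Cn\le k\le\theta^{-2(1-\epsilon)\rho(T)}$ | between Ω(n log n) and $n\log^Cn$ |
| $k\ge n^C\theta^{-2\rho(T)}$ | Ω(n²/log³ n) |
| $k\ge n^C\theta^{-2\operatorname{diam}(T)}$ | Θ(n³) |

The upper bound in the last row comes from listing all quartets through one leaf, whose correct topologies determine the tree. We have not determined the exact order between the last two thresholds, nor the threshold for unequal mutation probabilities.
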